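\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On regularizers for sequence-function maps: a direct proof that the prior and the gauge can be chosen independently}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A function on biological sequences can be expanded as a sum of subsequence weights in many ways, and a gauge is a rule that selects one expansion for each function. Petti, Mart\'i-G\'omez, Kinney, Zhou, and McCandlish proved that, for every linear gauge and every proper centered Gaussian process prior, some $L_2$-regularized regression returns weights that lie in the gauge and reproduce the Gaussian process estimate. Here we deduce their theorem, including its explicit regularizer, from the equality case of a single inequality. The proof uses only the definitions and Bayes' rule. We also obtain the Bayesian form of the theorem without integration, and we show that their formula accounts for every regularizer with the given gauge and prior.
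\end{abstract}

\section{Introduction}

Models of DNA, RNA, and protein activity often assign a weight to each subsequence and score a sequence by adding up the weights of the subsequences it contains. Such a model has more weights than there are sequences. Fitting it therefore involves two choices: (i) which function to infer from the data, and (ii) which of the many weight vectors for that function to report. A Gaussian process prior settles the first choice, and a gauge settles the second.

A quadratic penalty on the weights makes both choices at once. The main theorem of Petti et al.~\cite{petti} says that they can nevertheless be prescribed separately. If $\Phi$ maps weights to functions, $K$ is the prior covariance, and $B$ is a matrix whose nullspace is the gauge, then the regularizer $\Phi^TK^{-1}\Phi+B^TB$ does what is required.

Their proof has two stages. The first uses a theory of orthogonalizing matrices to place the optimal weights in the gauge. The second uses that conclusion to compare optimization over weights with optimization over functions. Here we replace both stages by one observation. The regression objective is a sum of two terms. One is smallest exactly when the weights represent the Gaussian process estimate, and the other is smallest exactly when the weights lie in the gauge. By the meaning of a gauge, just one weight vector does both.

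\subsection{Summary of our contributions}
\begin{enumerate}
\item We prove the theorem of Petti et al.\ at full strength with no auxiliary lemmas (Theorem~\ref{thm:main}).
\item We derive its Bayesian form from a one-line matrix identity (Corollary~\ref{cor:bayes}).
\item We prove the converse, namely that there are no other regularizers with the prescribed gauge and prior (Theorem~\ref{thm:converse}).
\end{enumerate}
The proof of the first item does not depend on the other two.

\subsection{Related work}

Theorem~\ref{thm:main} and Corollary~\ref{cor:bayes} are due to Petti et al.~\cite[Section 3]{petti}, who build on the theory of gauges of Posfai et al.~\cite{posfai}. Our comparisons refer to the arXiv version of \cite{petti}. The proof given there rests on five auxiliary statements:
\begin{enumerate}
\item[(a)] a criterion from \cite[Claim 6]{posfai}, by which a regularizer fixes a gauge if it makes that gauge orthogonal to the nullspace of $\Phi$;
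\item[(b)] a description of such orthogonalizing matrices as sums $A^TA+B^TB$;
\item[(c)] a factorization of $\Phi^TK^{-1}\Phi$ as $A^TA$, where $A$ has the same nullspace as $\Phi$;
\item[(d)] a two-sided comparison of the optima in weight space and function space, which relies on (a)--(c);
\item[(e)] the standard identification of a Gaussian posterior mode with a penalized least squares estimate \cite[Section 6.2]{rw}.
\end{enumerate}
We dispense with (a)--(c), replace (d) by one inequality, and derive (e) where it is used. Our candidate for the optimum is the same vector that appears in (d). That comparison evaluates the penalty only on the gauge, so it needs to know in advance that the optimum lies there. We keep the term $\|Bw\|_2^2$ and bound the objective at every $w$, so membership in the gauge comes out of the equality case.

The idea behind this is classical. In least squares with a rank-deficient design, identifiability constraints $Bw=0$ can be imposed exactly by adding $B^TB$ to the matrix of the normal equations; see Plackett~\cite{plackett} and Scheff\'e~\cite[Chapter 1]{scheffe}. The same device is used for additive models \cite{wood,carrizosa}. We claim no novelty for the device, and we assume no result about it. Our point is that its elementary justification proves the whole theorem of \cite{petti}.

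\subsection{Outline}
Section~\ref{sec:prelim} collects the definitions. Section~\ref{sec:main} proves the main theorem and its Bayesian form, and Section~\ref{sec:converse} proves the converse. Section~\ref{sec:discussion} treats other losses and nonlinear gauges.

\section{Preliminaries}\label{sec:prelim}

We work in the setting of \cite{petti} and keep its notation.

\subsection{Notation}
Fix an alphabet $\mathcal{A}$ of size $\alpha$ and a length $\ell$. \emph{Function space} is $\R^{\alpha^\ell}$, with one coordinate for each sequence $x\in\mathcal{A}^\ell$. A \emph{subsequence} is a pair $(S,s)$ with $S\subseteq\{1,\dots,\ell\}$ and $s\in\mathcal{A}^S$. \emph{Weight space} is $\R^{(\alpha+1)^\ell}$, with one coordinate for each subsequence. A weight vector $w$ \emph{represents} the function $\Phi w$, where $\Phi_{x,(S,s)}$ is $1$ if $x$ agrees with $s$ on $S$ and is $0$ otherwise. The columns of $\Phi$ with $|S|=\ell$ form an identity matrix, so every function has a representative.

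The data are training sequences $X$ and a vector $y$ of measurements. A subscript $X$ selects the corresponding rows, so that $\Phi_Xw=(\Phi w)_X$. Positive-definite matrices are understood to be symmetric.

\subsection{Gauges}

\begin{definition}
Let $G$ be the nullspace of $\Phi$. A \emph{linear gauge} is a subspace $\Theta$ for which weight space equals $\Theta\oplus G$.
\end{definition}

\noindent The representatives of a function form a coset of $G$, and each coset meets a complement of $G$ once. Thus each function has exactly one representative in $\Theta$.

\begin{definition}
For a positive-definite matrix $\Lambda$ and $\beta>0$, set
$$w^{OPT}(\Lambda,\beta)=\argmin_w\ \|y-\Phi_Xw\|_2^2+\beta\,w^T\Lambda w.$$
The matrix $\Lambda$ is a \emph{$\Theta$-regularizer} if this vector belongs to $\Theta$ for every $X$, $y$, and $\beta>0$.
\end{definition}

\subsection{Gaussian process regression}

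\begin{definition}
A \emph{prior} is a positive-definite matrix $K$ indexed by sequences. Let $f\sim N(0,K)$ and $\varepsilon\sim N(0,\beta I)$ be independent, and let $y=f_X+\varepsilon$. The \emph{maximum a posteriori (MAP) estimate} $f^{MAP}(K,\beta)$ is the mode of the conditional density of $f$ given $y$.
\end{definition}

\begin{definition}
A regularizer $\Lambda$ \emph{induces} the prior $K$ if $\Phi w^{OPT}(\Lambda,\beta)=f^{MAP}(K,\beta)$ for every $X$, $y$, and $\beta>0$.
\end{definition}

\section{Prescribing the prior and the gauge with one regularizer}\label{sec:main}

In this section we show that every pairing of a gauge with a prior is realized by a regularizer.

\begin{theorem}[Petti et al.~\cite{petti}]\label{thm:main}
Let $\Theta$ be a linear gauge and let $K$ be a prior. Then some $\Theta$-regularizer induces $K$. Indeed, if $B$ is any matrix with nullspace $\Theta$, then
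$$\Lambda=\Phi^TK^{-1}\Phi+B^TB$$
is a $\Theta$-regularizer that induces $K$.
\end{theorem}

The first assertion follows from the second, since we may take $B$ to be the orthogonal projection onto $\Theta^\perp$. We prove the second assertion in Section~\ref{subsec:proof} and give its Bayesian form in Section~\ref{subsec:bayes}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

\begin{proof}
The symmetric matrix $\Lambda$ is positive-definite, because the two terms of
$$w^T\Lambda w=(\Phi w)^TK^{-1}(\Phi w)+\|Bw\|_2^2$$
are nonnegative and vanish together only when $w\in G\cap\Theta=\{0\}$.

Fix $X$, $y$, and $\beta>0$, and put
\begin{equation}\label{eq:L}
L(f)=\|y-f_X\|_2^2+\beta\,f^TK^{-1}f.
\end{equation}
By Bayes' rule, the posterior density of $f$ is proportional to $e^{-L(f)/(2\beta)}$. This is a nondegenerate Gaussian, so its mode $f^{MAP}$ is the unique minimizer of $L$. Hence, for every $w$,
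\begin{equation}\label{eq:key}
\|y-\Phi_Xw\|_2^2+\beta\,w^T\Lambda w\;=\;L(\Phi w)+\beta\|Bw\|_2^2\;\geq\;L(f^{MAP}),
\end{equation}
with equality if and only if $\Phi w=f^{MAP}$ and $w\in\Theta$. Since $\Theta$ is a gauge, exactly one $w$ meets these two conditions. That vector is therefore $w^{OPT}$, and the two conditions say that $\Lambda$ induces $K$ and is a $\Theta$-regularizer.
\end{proof}

\subsection{The Bayesian form of Theorem~\ref{thm:main}}\label{subsec:bayes}

Petti et al.\ also read $\Lambda^{-1}$ as a prior covariance on the weights, and they find the resulting law of $\Phi w$ by integrating over $G$. A matrix multiplication gives the same conclusion.

\begin{corollary}[Petti et al.~\cite{petti}]\label{cor:bayes}
Let $\Lambda$ be as in Theorem~\ref{thm:main}, and let $w\sim N(0,\Lambda^{-1})$. Then $\Phi w\sim N(0,K)$. Moreover, if $y=\Phi_Xw+\varepsilon$ with independent noise $\varepsilon\sim N(0,\beta I)$ and $\beta>0$, then the MAP estimate of $w$ lies in $\Theta$.
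\end{corollary}

\begin{proof}
Let $\bar P$ be the linear map that sends each function to its representative in $\Theta$. Then $\Phi\bar P=I$ and $B\bar P=0$, so $\Lambda\bar PK=\Phi^T$. The centered Gaussian vector $\Phi w$ therefore has covariance
$$\Phi\Lambda^{-1}\Phi^T=\Phi\bar PK=K.$$
By Bayes' rule, the MAP estimate of $w$ minimizes the left side of \eqref{eq:key}, so it equals $w^{OPT}\in\Theta$.
\end{proof}

\section{Characterizing all regularizers with a given prior and gauge}\label{sec:converse}

Theorem~\ref{thm:main} supplies one regularizer for each choice of $B$. We now show that this list is complete. The conclusion resembles statement (b) of the introduction, but the hypothesis here concerns only the output of the regression.

\begin{theorem}\label{thm:converse}
Let $\Theta$ be a linear gauge and let $K$ be a prior. Every $\Theta$-regularizer $\Lambda$ that induces $K$ has the form $\Phi^TK^{-1}\Phi+B^TB$ for some matrix $B$ with nullspace $\Theta$.
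\end{theorem}

\begin{proof}
Fix $\theta\in\Theta$ and let $f=\Phi\theta$. Take $X=\mathcal{A}^\ell$, $\beta=1$, and $y=f+K^{-1}f$. The gradient of the strictly convex function \eqref{eq:L} vanishes at $f$, so $f^{MAP}=f$. By hypothesis $w^{OPT}$ represents $f$ and lies in $\Theta$, so $w^{OPT}=\theta$. The gradient of the regression objective must then vanish at $\theta$, which gives
$$\Lambda\theta=\Phi^T(y-f)=\Phi^TK^{-1}\Phi\theta.$$
Thus the symmetric matrix $Z=\Lambda-\Phi^TK^{-1}\Phi$ annihilates $\Theta$. For $\theta\in\Theta$ and $g\in G$, it follows that
$$(\theta+g)^TZ(\theta+g)=g^TZg=g^T\Lambda g\geq0,$$
with equality exactly when $g=0$. Hence $Z$ is positive-semidefinite, and its symmetric square root $B$ has nullspace $\Theta$ and satisfies $B^TB=Z$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Inequality \eqref{eq:key} explains why the prior and the gauge do not interfere with each other. Every function has a representative on which the gauge penalty is zero, so that penalty cannot favor one function over another.

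This reasoning needs neither linearity nor Gaussian distributions. Let $\Phi$ be any map from parameters to functions, and let $\Theta$ be any set containing exactly one representative of each function. Let $R$ be a nonnegative penalty whose zero set is $\Theta$, and let $L$ be any real-valued objective on functions that attains its minimum. Then
$$L(\Phi(w))+R(w)\geq\min L,$$
with equality exactly when $w\in\Theta$ and $\Phi(w)$ minimizes $L$. The minimizers of the left side are therefore the gauge-fixed representatives of the minimizers of $L$. In particular, the estimator and the gauge can still be chosen separately for count data, for non-Gaussian priors, and for gauges that are not subspaces.

\end{document}
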